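# Two Initial Distributions Force Rectangularity: Uniformly Optimal Policies at a Fixed Discount Factor

Claude

*Autonomous unpublished manuscript*

## Abstract

We study when a Markov decision process (MDP) with an uncertain kernel admits one policy that is optimal for several initial distributions. Benyamine et al. showed that a compact convex uncertainty set must be s-rectangular if, for all rewards and all discount factors, one stationary policy is optimal for every initial distribution. Their proof uses the discount factor zero. We prove that any single discount factor and two generic initial distributions already force s-rectangularity of the convex hull of any compact uncertainty set. For stationary deterministic policies, one initial distribution forces sa-rectangularity. We also characterize the sets for which one stationary policy is best from every initial state, and we extend necessity to history-dependent policies for all polytopes. For ambiguity-averse MDPs, we remove all continuity assumptions from the classification of risk measures. At each positive discount factor, uniformly optimal policies exist exactly for the essential infimum, the expectation and the essential supremum, and stationarity eliminates only the expectation.

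## 1 Introduction

A finite discounted MDP with a known kernel is solved by a single stationary deterministic policy, whatever the initial distribution [11]. A policy that is optimal for all initial distributions is called *uniformly optimal*. This paper asks how much of this property survives when the kernel is uncertain.

In robust MDPs, a policy is evaluated by its worst case over an uncertainty set. Convex rectangular sets admit uniformly optimal stationary policies [6, 10, 13]. The closest work to ours is by Benyamine, Grand-Clément, Petrik, Jordan and Durmus [2], who prove the converse for compact convex sets: s-rectangularity is necessary for randomized policies (their Theorem 3.3), and sa-rectangularity for deterministic ones (their Theorem 3.4). Another proof of the s-rectangular characterization, also for convex sets and all initial distributions, appears in [4, Section 3.5.2].

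In ambiguity-averse MDPs, the kernel is random and the return is evaluated by a risk measure. Under two continuity assumptions, only the essential infimum and supremum admit uniformly optimal stationary policies [2, Theorem 4.9]. The parallel questions for dynamic programming are treated in [5] and [1].

These results quantify over all discount factors, and the proofs in [2] use the extreme ones. The robust proofs take $\gamma=0$, where there are no dynamics, while the ambiguity-averse proof lets $\gamma\to1$. Neither covers a decision maker whose discount factor is given. We fix $\gamma$ throughout, and our contributions are the following.

1) For *robust MDPs*, we show that two generic initial distributions force s-rectangularity of the convex hull, and that two is the smallest possible number. For deterministic policies, one distribution of full support forces sa-rectangularity. This settles the deterministic half of the question in [2, Section 3] on optimal policies that depend on the initial distribution. We also characterize optimality from all initial states, a question raised in [2, Section 5], and we treat history-dependent policies for polytopes.

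2) For *ambiguity-averse MDPs*, we classify all law-invariant, monotone, normalized risk measures that admit uniformly optimal policies, whether stationary or history-dependent. We assume neither non-expansiveness nor continuity at constants.

**Notation.** We write $\Delta(\mathcal S)$ for the simplex over $\mathcal S$, $\Delta^\circ(\mathcal S)$ for its elements of full support, and $\delta_s$ for a Dirac mass. Random variables carry a tilde, and $L_c^\infty$ is the set of bounded real random variables with convex support.

## 2 Preliminaries on Nominal MDPs

The state set $\mathcal S$ and the action set $\mathcal A$ are finite, with $|\mathcal A|\ge2$. Kernels are elements $P\in\Delta(\mathcal S)^{\mathcal S\times\mathcal A}$, rewards are elements $r\in\mathbb R^{\mathcal S\times\mathcal A\times\mathcal S}$, and $\gamma\in[0,1)$. The *expected reward* of a pair $(s,a)$ is $P_{sa}^\top r_{sa}$. Every affine function of $P_{sa}$ has this form.

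We write $\Pi_{\mathsf H}$ for the history-dependent policies and $\Pi_{\mathsf S}$ for the stationary randomized ones. The value function is $V^{\pi,P}$, or $V_r^{\pi,P}$ when the reward needs to be named. The set $\Pi_{\mathsf H}$ is compact in the product topology, and $V^{\pi,P}$ is jointly continuous in $(\pi,P)$. By Kuhn's theorem [7], an initial lottery between two policies is equivalent, under all kernels, to a policy in $\Pi_{\mathsf H}$.

For $\pi\in\Pi_{\mathsf S}$ with transition matrix $P^\pi$, put $G=(I-\gamma P^\pi)^{-1}$ and $d^\top=\mu^\top G$. Then
$$\mu^\top V^{\pi,P}=\sum_s d(s)\sum_a\pi(s,a)P_{sa}^\top r_{sa},\qquad \mu(s)\le d(s)\le\frac1{1-\gamma}. \tag{1}$$
Replacing $r(s,a,s')$ by $r(s,a,s')+\gamma v(s')-v(s)$ subtracts $v$ from every value function. This is *reward shaping* [9].

## 3 Uniform Optimality in Robust MDPs

Let $\mathcal P$ be a nonempty compact set of kernels and let $\mathcal C$ be its convex hull. Write $\mathcal C_s$ and $\mathcal C_{sa}$ for the projections of $\mathcal C$ on a state and on a state-action pair, and put $\mathcal R=\prod_s\mathcal C_s$. The set $\mathcal C$ is *s-rectangular* if $\mathcal C=\mathcal R$, and *sa-rectangular* if $\mathcal C=\prod_{s,a}\mathcal C_{sa}$.

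**Definition 3.1.** A policy is *optimal for $\mu$* if it maximizes $\min_{P\in\mathcal P}\mu^\top V^{\pi,P}$ over $\Pi_{\mathsf H}$, and *uniformly optimal* if this holds for all $\mu$. A stationary policy is *$\Pi_{\mathsf S}$-optimal for $\mu$* if it attains
$$F(\mu;r)=\max_{\pi\in\Pi_{\mathsf S}}\min_{P\in\mathcal P}\mu^\top V_r^{\pi,P}.$$

An optimal stationary policy is $\Pi_{\mathsf S}$-optimal. Impossibility results for the second notion therefore apply to the first.

The robust Bellman operator is
$$(\mathcal Bv)(s)=\max_{\alpha\in\Delta(\mathcal A)}\min_{P\in\mathcal P}\sum_a\alpha_aP_{sa}^\top(r_{sa}+\gamma v).$$
It is a contraction. We use two facts about the rectangular set $\mathcal R$ [13].

- **(R1)** The robust MDP with uncertainty set $\mathcal R$ has a uniformly optimal stationary policy.
- **(R2)** For each $\pi\in\Pi_{\mathsf S}$, one extreme point of $\mathcal R$ minimizes all coordinates of $V^{\pi,P}$ over $\mathcal R$. It is obtained by choosing an extreme minimizer in each state of the policy evaluation equation.

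**Two initial distributions.** Our main result is part (ii) of the next theorem. Part (i) is a direct consequence of (R1) and (R2).

**Theorem 3.2.** *Let $\mathcal P$ be compact and fix any $\gamma\in[0,1)$.*

*(i) If $\mathcal C$ is s-rectangular, then for every $r$ one policy is $\Pi_{\mathsf S}$-optimal for all $\mu$. If $\mathcal P$ is also convex, this policy is uniformly optimal.*

*(ii) If $\mathcal C$ is not s-rectangular, then for every $\mu\in\Delta^\circ(\mathcal S)$ there is a relatively closed Lebesgue-null set $\mathcal N_\mu\subset\Delta^\circ(\mathcal S)$ with the following property. For each $\mu'\in\Delta^\circ(\mathcal S)\setminus\mathcal N_\mu$, there is a reward for which no policy is $\Pi_{\mathsf S}$-optimal for both $\mu$ and $\mu'$. Moreover, there is a state $j$, independent of $\mu$, such that $\mathcal N_\mu$ misses the open segment from $\mu$ to $\delta_j$.*

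In particular, Theorem 3.3 of [2] holds at each discount factor separately, and the two conflicting distributions can be arbitrarily close. The next example shows that one distribution is not enough, and that $\mathcal N_\mu$ cannot be reduced to $\{\mu\}$.

**Example 3.3.** Take two states $b,f$ and two absorbing states $\mathsf{Win},\mathsf{Lose}$. From $b$ and $f$, every action leads to $\mathsf{Win}$ with the same unknown probability $p\in[0,1]$, and to $\mathsf{Lose}$ otherwise. This set is not s-rectangular. Only the first decision interacts with $p$, so every $\mu$ has an optimal stationary policy. The same policy serves all $\mu$ with the same ratio $\mu(b)/\mu(f)$.

We now describe the proof, which is given in Appendix A. The difficulty for $\gamma>0$ is that the weights $d(s)$ in (1) depend on both the policy and the kernel. The worst-case return is then not concave in $\pi$, and the conjugacy argument of [2] does not apply. We keep their idea of adding action-dependent constants to the rewards, but we apply it in one state at a time, along a level set of the optimal return. This gives an exchange principle.

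**Lemma 3.4.** *Let $M\subseteq\Delta(\mathcal S)$, and suppose that for every reward one policy is $\Pi_{\mathsf S}$-optimal for all $\mu\in M$. Let $\mu_0\in M$ and $j\in\mathcal S$ satisfy $\mu_0(j)>0$. If $r$ and $r'$ differ only on transitions out of $j$, and $F(\mu_0;r)=F(\mu_0;r')$, then $F(\mu;r)=F(\mu;r')$ for all $\mu\in M$.*

Thus all distributions in $M$ assign the same constant equivalent to an uncertain reward at $j$. When $j$ is coupled with another state $i$, we show that this equivalent depends on the ratio $d(i)/d(j)$. That ratio strictly decreases when initial mass is added at $j$.

**Deterministic policies.** Here uniformity plays no role at all.

**Theorem 3.5.** *Let $\mathcal P$ be compact, and fix any $\gamma\in[0,1)$ and any $\mu\in\Delta^\circ(\mathcal S)$. The following are equivalent:*

*(i) For every $r$, some stationary deterministic policy is $\Pi_{\mathsf S}$-optimal for $\mu$.*

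*(ii) $\mathcal C$ is sa-rectangular.*

*(iii) For every $r$, some stationary deterministic policy is uniformly optimal.*

It is well known that randomization can hedge against ambiguity; see [3]. Theorem 3.5 identifies exactly the uncertainty sets for which it never helps.

**Deterministic initial states.** The *graph* of a kernel $P$ has an edge $s\to s'$ when $P_{sas'}>0$ for some $a$. Every state counts as reachable from itself.

**Theorem 3.6.** *Let $\mathcal P$ be compact and fix any $\gamma\in(0,1)$. The following are equivalent:*

*(i) For every $r$, one policy is $\Pi_{\mathsf S}$-optimal for all $\delta_s$, $s\in\mathcal S$.*

*(ii) For every $r$, the vector $(F(\delta_s;r))_s$ is the fixed point of $\mathcal B$.*

*(iii) For every state $s$ and every extreme point $Q$ of $\mathcal R$, some $P\in\mathcal P$ agrees with $Q$ at all states reachable from $s$ in the graph of $Q$.*

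*If $\mathcal P$ is convex and all its kernels have the same graph, then (iii) says that for each $s$ the projection of $\mathcal P$ on the states reachable from $s$ is s-rectangular. In that case "$\Pi_{\mathsf S}$-optimal" can be replaced by "optimal" in (i).*

Component-wise s-rectangular sets, which split into closed s-rectangular components, were shown to satisfy (i) in [2, Proposition 3.7]. Example 3.3 satisfies (iii) without being of that type. There is no conflict with [5], whose dynamic programming property involves all initial distributions.

**History-dependent policies.** At $\gamma=0$ memory is useless, which is how [2, Corollary 3.5] covers $\Pi_{\mathsf H}$. At $\gamma>0$ a policy can remember its initial state and learn the kernel, so a different argument is needed. It is given in Appendix B.

**Theorem 3.7.** *Let $\mathcal P$ be compact and convex, and fix any $\gamma\in[0,1)$. Suppose that for every $r$ some policy in $\Pi_{\mathsf H}$ is uniformly optimal.*

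*(i) If $\mathcal P$ is a polytope, then it is s-rectangular.*

*(ii) In general, if $T\subset\mathcal S\times\mathcal A$ omits at least one action in each state, then the projection of $\mathcal P$ on $T$ is a product across states.*

Part (ii) excludes, for example, full-dimensional Euclidean balls of kernels when $|\mathcal S|\ge2$.

**Remark 3.8.** The deterministic half of [2, Corollary 3.5] does not hold at every fixed discount factor. Let both actions at $\mathsf{Start}$ lead to $\mathsf{Win}$ with the same unknown probability $p\in[0,1]$, and to $\mathsf{Lose}$ otherwise. Let $\mathsf{Win}$ and $\mathsf{Lose}$ return to $\mathsf{Start}$. This set is s-rectangular but not sa-rectangular.

Some uniformly optimal stationary policy randomizes only at $\mathsf{Start}$, where it plays $a_1$ with probability $\alpha$. If $\gamma^2\ge1/2$, the greedy expansion gives $\alpha=(1-\gamma^2)\sum_{t\ge0}\gamma^{2t}\epsilon_t$ with $\epsilon_t\in\{0,1\}$. Playing $a_1$ on visit number $t$ exactly when $\epsilon_t=1$ gives a deterministic policy with the same value functions.

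## 4 Uniform Optimality in Ambiguity-averse MDPs

In an ambiguity-averse MDP [1], the kernel $\tilde P$ is drawn once from a law with convex support. The objective is $\rho(\mu^\top V^{\pi,\tilde P})$ for a risk measure $\rho:L_c^\infty\to\mathbb R$, and a policy is uniformly optimal if it maximizes this objective over $\Pi_{\mathsf H}$ for all $\mu$. An instance is *s-product* if the $\tilde P_s$ are independent, and *sa-product* if the $\tilde P_{sa}$ are.

We call $\rho$ *law-invariant* if it depends only on the distribution of its argument, *monotone* if it preserves almost sure inequalities, and *normalized* if $\rho(c)=c$ for constants.

**Theorem 4.1.** *Let $\rho$ be law-invariant, monotone and normalized. Fix any $\gamma\in(0,1)$, and consider only instances with this discount factor.*

*(i) Every s-product instance has a uniformly optimal policy in $\Pi_{\mathsf H}$ if and only if $\rho\in\{\operatorname{ess\,inf},\mathbb E,\operatorname{ess\,sup}\}$.*

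*(ii) Every s-product instance has a uniformly optimal stationary policy if and only if $\rho\in\{\operatorname{ess\,inf},\operatorname{ess\,sup}\}$. The same equivalence holds for sa-product instances and stationary deterministic policies.*

Part (ii) is Theorem 4.9 of [2] with three hypotheses removed: non-expansiveness, one-sided continuity at constants, and the quantification over $\gamma$.

The proof, in Appendix C, uses the initial distribution to add a background risk to a one-step decision. A uniformly optimal decision cannot react to this background, which forces $\rho$ to be homogeneous and additive over independent sums. Following [1], we then apply the representation theorem of Mu, Pomatto, Strack and Tamuz [8]. A two-step instance eliminates the remaining mixtures.

**Remark 4.2.** Without continuity, several initial distributions are really needed. The risk measure $\rho=\max\{\operatorname{ess\,inf},\operatorname{ess\,sup}-1\}$ is law-invariant, monotone, normalized and non-expansive. In an s-product instance, each $\mu$ has an optimal stationary policy, namely the better of the robust policy and the optimistic policy. So continuity at constants cannot be dropped from [2, Corollary 4.10]. This is also an example of the kind asked for in [2, Section 5].

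## 5 Discussion

**Comparison with earlier characterizations.** Table 1 lists the hypotheses under which each structure is shown to be necessary.

| Conclusion | Hypotheses in [2] | Hypotheses here |
|---|---|---|
| s-rectangular hull | convex set, all $\gamma$, all $\mu$ | compact set, one $\gamma$, two generic $\mu$ |
| sa-rectangular hull | convex set, all $\gamma$, all $\mu$ | compact set, one $\gamma$, one $\mu$ of full support |
| $\rho\in\{\operatorname{ess\,inf},\operatorname{ess\,sup}\}$ | all $\gamma$, two continuity assumptions | one $\gamma>0$, no continuity |

*Table 1: Necessity results for stationary policies.*

**Limitations.** As in [2], our rewards may depend on the next state, and our kernels are static. Theorem 3.7 does not cover every convex set. We do not know whether it extends to non-polyhedral sets whose coupling is visible only when all actions of some state are used. The results for stationary policies have no such gap.

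## 6 Conclusion

Rectangularity is necessary for uniformly optimal stationary policies at every discount factor. Its absence is detected by two initial distributions, or by one if policies must be deterministic. Among law-invariant, monotone, normalized risk measures, uniform optimality alone singles out pessimism, optimism and the expectation. The main question left open is the history-dependent characterization for general convex sets.

## A Proofs of Lemma 3.4 and Theorems 3.2, 3.5 and 3.6

We first record two standard tools.

**Exposed points.** By Straszewicz's theorem [12, Theorem 18.6], the exposed points of a compact convex set are dense among its extreme points. For $J\subseteq\mathcal S$ there are therefore two cases.

- If the projection of $\mathcal C$ on $J$ equals $\prod_{s\in J}\mathcal C_s$, then every tuple of extreme points is extreme in this projection. It is thus the projection of a kernel in $\mathcal P$.
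- Otherwise, some tuple of exposed points is the projection of no kernel in $\mathcal P$.

For an exposed point $Q_s$ of $\mathcal C_s$, subtracting constants from an exposing functional gives $u_s\in\mathbb R^{\mathcal A\times\mathcal S}$ with
$$Q_{sa}^\top u_{sa}=0\ \text{ for all }a,\qquad \sum_aP_{sa}^\top u_{sa}>0\ \text{ for all }P_s\in\mathcal C_s\setminus\{Q_s\}. \tag{2}$$
The same statements hold with state-action pairs in place of states.

**Penalization.** If $f,g$ are continuous on a compact set, $g\ge0$, and $g$ has a zero, then
$$\lim_{L\to\infty}\min(f+Lg)=\min_{\{g=0\}}f. \tag{3}$$

*Proof of Lemma 3.4.* Freeze the rewards outside $j$, and write $F_\mu(u)$ for the optimal return when the reward at $j$ is $u\in\mathbb R^{\mathcal A\times\mathcal S}$. Put $z=F(\mu_0;r)$. By (1), the map $k\mapsto F_{\mu_0}(u+k)$ on $\mathbb R$ has slopes between $\mu_0(j)$ and $1/(1-\gamma)$. So there is a unique $k(u)$ with $F_{\mu_0}(u+k(u))=z$.

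Fix $\mu\in M$ and put $H(u)=F_\mu(u+k(u))$. Since $k(r_j)=k(r'_j)=0$, it suffices to show that $H$ is constant.

**Step 1: invariance under action-dependent constants.** Let $c\in\mathbb R^{\mathcal A}$ and $N\ge1$. For $m=0,\dots,N$, put
$$u^m=u+\tfrac mNc+k\big(u+\tfrac mNc\big).$$
Choose a policy that is $\Pi_{\mathsf S}$-optimal for $u^m$ and all of $M$, and let $\alpha_m\in\Delta(\mathcal A)$ be its action distribution at $j$.

The increment $D_m=u^{m+1}-u^m\in\mathbb R^{\mathcal A}$ equals $c/N$ plus a constant. By (1), adding it changes the return of a policy that plays $\alpha$ at $j$ by $d(j)\alpha^\top D_m$. Since $F_{\mu_0}(u^m)=F_{\mu_0}(u^{m+1})$ and $\mu_0(j)>0$, we must have
$$\alpha_m^\top D_m\le0\le\alpha_{m+1}^\top D_m.$$
Both numbers are therefore bounded in absolute value by their difference, which is $(\alpha_{m+1}-\alpha_m)^\top c/N$. Using each of the two policies at the other reward gives
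$$|F_\mu(u^{m+1})-F_\mu(u^m)|\le\frac{(\alpha_{m+1}-\alpha_m)^\top c}{N(1-\gamma)}.$$
The right-hand sides telescope, so $|H(u+c)-H(u)|\le2\|c\|_\infty/(N(1-\gamma))$. Letting $N\to\infty$ gives $H(u+c)=H(u)$.

**Step 2: dependence on one action only.** Fix an action $a$. Let $F^a_\mu(u)$ be the optimal return among stationary policies that play $a$ at $j$. It depends on $u$ only through $u_a$, and so does the unique $k$ with $F^a_{\mu_0}(u+k)=z$.

Starting from $u+k$, subtract $L$ from the rewards of all other actions at $j$. Given $\pi\in\Pi_{\mathsf S}$, let $\pi'$ play $a$ at $j$ and agree with $\pi$ elsewhere. The vector $V^{\pi',P}$ is bounded independently of $L,\pi,P$. For large $L$, the Bellman evaluation operator of $(\pi,P)$ therefore maps $V^{\pi',P}$ to a vector that is no larger. Hence $V^{\pi,P}\le V^{\pi',P}$ for all $\pi$ and $P$.

At this penalized reward, the optimal return from any initial distribution is thus the restricted one. Step 1 now gives $H(u)=F^a_\mu(u+k)$, which depends only on $u_a$.

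This holds for two different actions $a_1,a_2$. Given $u$ and $u'$, choose $u''$ that agrees with $u$ on $a_1$ and with $u'$ on $a_2$. Then $H(u)=H(u'')=H(u')$. □

*Proof of Theorem 3.2.* For (i), the extreme points of $\mathcal R=\mathcal C$ lie in $\mathcal P$. By (R2), each stationary policy has the same worst case over $\mathcal P$ as over $\mathcal R$, and (R1) concludes. We now prove (ii).

**Step 1: choice of rewards.** Let $J$ be a minimal set of states on which the projection of $\mathcal C$ is not a product. Then $|J|\ge2$. Choose exposed points $(Q_s)_{s\in J}$ with which no kernel in $\mathcal P$ agrees on all of $J$, and choose $u_s$ as in (2). Put
$$g_s(\pi,P)=\sum_a\pi(s,a)P_{sa}^\top u_{sa}.$$
Fix distinct $i,j\in J$, and let $I=J\setminus\{i\}$. By minimality, the compact set $\mathcal P_0=\{P\in\mathcal P:P_s=Q_s\text{ for all }s\in I\}$ is nonempty. For $\mu\in\mathbb R^{\mathcal S}_{>0}$, define
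$$f_\mu(\pi,P)=\frac{d(i)g_i(\pi,P)}{d(j)},\qquad b_\mu(\pi,P)=\sum_{s\in I}\frac{d(s)g_s(\pi,P)}{d(j)},\qquad k_\varepsilon(\mu)=\max_{\pi\in\Pi_{\mathsf S}}\min_{P\in\mathcal P}(\varepsilon f_\mu+b_\mu).$$

Let $r^\varepsilon$ equal $\varepsilon u_i$ at $i$, $u_s$ at each $s\in I$, and zero elsewhere. If a constant $k$ is subtracted from $r^\varepsilon$ at $j$, then by (1) the optimal return from $\mu$ has the sign of $k_\varepsilon(\mu)-k$.

If instead the reward at $j$ is set to zero, the optimal return is zero from every $\mu$. Indeed, the uniform policy $\bar\pi$ guarantees zero, and some kernel in $\mathcal P$ agrees with $Q$ on $J\setminus\{j\}$.

Suppose that for every reward one policy is $\Pi_{\mathsf S}$-optimal for both $\mu,\mu'\in\Delta^\circ(\mathcal S)$. Lemma 3.4, applied to the two rewards just described with $k=k_\varepsilon(\mu)$, gives
$$k_\varepsilon(\mu)=k_\varepsilon(\mu')\qquad\text{for all }\varepsilon>0. \tag{4}$$

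**Step 2: the limit $\varepsilon\to0$.** Let $\Pi_0$ be the set of stationary policies with $g_s(\pi,P)\ge0$ for all $s\in I$ and $P\in\mathcal P$. It is compact and contains $\bar\pi$. We claim that
$$\lim_{\varepsilon\downarrow0}\frac{k_\varepsilon(\mu)}\varepsilon=\kappa(\mu):=\max_{\pi\in\Pi_0}\min_{P\in\mathcal P_0}f_\mu(\pi,P). \tag{5}$$

Note that $b_\mu$ vanishes on $\mathcal P_0$. For $\pi\in\Pi_0$ and $\pi'=(1-\eta)\pi+\eta\bar\pi\in\Pi_{\mathsf S}$, the function $b_\mu(\pi',\cdot)$ is positive off $\mathcal P_0$. Applying (3) and then letting $\eta\to0$ gives $\liminf k_\varepsilon/\varepsilon\ge\kappa$.

Conversely, let $\pi_\varepsilon$ attain $k_\varepsilon(\mu)$. Pass to a sequence that realizes the upper limit and along which $\pi_\varepsilon\to\pi$. The uniform policy shows that $k_\varepsilon\ge0$, so $b_\mu(\pi,\cdot)\ge0$ on $\mathcal P$.

The projection of $\mathcal C$ on $I$ is a product, so one kernel in $\mathcal P$ minimizes all the functions $g_s(\pi,\cdot)$, $s\in I$. Each minimum is at most zero by (2), and their positively weighted sum is nonnegative. Hence all of them vanish, and $\pi\in\Pi_0$. Since $k_\varepsilon/\varepsilon\le\min_{\mathcal P_0}f_\mu(\pi_\varepsilon,\cdot)$, this proves (5).

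**Step 3: strict monotonicity.** The function $\kappa$ is continuous and invariant under scaling of $\mu$. It is positive, because $P_i\ne Q_i$ on $\mathcal P_0$ and hence $g_i(\bar\pi,\cdot)>0$ there.

Fix $\pi$ and $P$. Let $\tilde\tau\ge0$ be the hitting time of $j$, and put $h=\sum_s\mu(s)\mathbb E_s[\gamma^{\tilde\tau}]$, with $0^0=1$. Let $m\ge\mu(i)>0$ be the $\mu$-weighted discounted time spent at $i$ before $\tilde\tau$. The Markov property gives
$$d(j)=h\,G(j,j),\qquad d(i)=m+h\,G(j,i).$$
Replacing $\mu$ by $\mu+t\delta_j$ with $t>0$ increases $h$ by $t$ and leaves $m$ unchanged. It therefore strictly decreases $d(i)/d(j)$.

Let $\pi$ attain $\kappa(\mu+t\delta_j)$. Then $g_i(\pi,\cdot)>0$ on $\mathcal P_0$, so $f_\mu(\pi,\cdot)>f_{\mu+t\delta_j}(\pi,\cdot)$ on this compact set. Hence $\kappa(\mu)>\kappa(\mu+t\delta_j)$.

The set $\mathcal N_\mu=\{\mu'\in\Delta^\circ(\mathcal S):\kappa(\mu')=\kappa(\mu)\}$ is relatively closed and meets each segment ending at $\delta_j$ at most once. It is null by Fubini's theorem. By (4) and (5), it has the required property. □

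*Proof of Theorem 3.5.* Clearly (iii) implies (i).

**(ii) implies (iii).** Let $v$ solve $v(s)=\max_a\min_{p\in\mathcal C_{sa}}p^\top(r_{sa}+\gamma v)$. Choose a maximizing action $\pi(s)$ in each state, and an extreme minimizer $Q_{sa}$ for each pair. Then $Q$ is extreme in $\mathcal C$, so $Q\in\mathcal P$. We have $V^{\pi,P}\ge v$ for all $P\in\mathcal P$. Since $v$ is the optimal value function of the nominal MDP with kernel $Q$, we also have $V^{\sigma,Q}\le v$ for all $\sigma\in\Pi_{\mathsf H}$. So $\pi$ is uniformly optimal.

**(i) implies (ii).** Suppose that $\mathcal C$ is not sa-rectangular. Choose exposed points $Q_{sa}$ of $\mathcal C_{sa}$ with $Q\notin\mathcal P$. Let $\ell_{sa}$ be an affine function of $P_{sa}$ that is nonnegative on $\mathcal C_{sa}$ and vanishes there only at $Q_{sa}$.

Let $T$ be a minimal set of pairs such that the functions $\ell_{sa}$, $(s,a)\in T$, have no common zero in $\mathcal P$. Choose $\eta>0$ with $\sum_T\ell_{sa}\ge2\eta$ on $\mathcal P$, and fix $(j,b)\in T$. Define the expected reward to be $L(\ell_{jb}-\eta)$ at $(j,b)$, $\ell_{sa}$ at the other pairs of $T$, and zero elsewhere.

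A stationary deterministic policy that does not play $b$ at $j$ earns zero at a common zero of the other functions. One that plays $b$ at $j$ earns at most
$$-\mu(j)L\eta+\frac{\max_{s,a,P}\ell_{sa}(P)}{1-\gamma}$$
under a kernel in $\mathcal P$ with $\ell_{jb}=0$. Fix $L$ so that this is negative.

Now play $b$ at $j$ with probability $\varepsilon\in(0,1/|\mathcal A|]$, share the remaining probability equally, and play uniformly in the other states. Every pair other than $(j,b)$ has discounted frequency at least $c=\min_s\mu(s)/|\mathcal A|$. If $\ell_{jb}(P)>\eta$, the return is positive. Otherwise the other functions sum to at least $\eta$, and the return is at least $c\eta-\varepsilon L\eta/(1-\gamma)$. For small $\varepsilon$ the return is thus positive on the whole compact set $\mathcal P$, so (i) fails. □

*Proof of Theorem 3.6.*

**(i) implies (ii).** By reward shaping, we may assume that $F(\delta_s;r)=0$ for all $s$. We must then show that $(\mathcal B0)(t)=0$ for each state $t$.

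List the states with $t$ last. For each state $j$ in turn, replace the reward at $j$ by the constant $k_j$ for which the optimal return from $\delta_j$ stays zero. By Lemma 3.4, the optimal return from every state stays zero.

At the end, the reward is the vector $k$, and a common $\Pi_{\mathsf S}$-optimal policy $\pi$ satisfies $\min_PV^{\pi,P}(s)=0$ for all $s$. Since $V^{\pi,P}=k+\gamma P^\pi V^{\pi,P}\ge k$, we get $k\le0$. This in turn gives $0\le V^{\pi,P}\le k$, so $k=0$.

Just before the last replacement, the reward was therefore $r_t$ at $t$ and zero elsewhere. By (1), its optimal return from $\delta_t$ has the sign of $(\mathcal B0)(t)$. That return is zero, as required.

**(ii) implies (iii).** First let every $Q_t$ be exposed, and take $r=u$ from (2). Then $\mathcal B0=0$, so $F(\delta_s;r)=0$. Hence $V^{\bar\pi,P}(s)\le0$ for some $P\in\mathcal P$. By (1), (2) and $\gamma>0$, this $P$ agrees with $Q$ at all states reachable from $s$ under $P$. By induction on path length, these include all states reachable under $Q$.

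A general extreme point $Q$ is a limit of such kernels, whose graphs eventually contain that of $Q$. Compactness of $\mathcal P$ concludes.

**(iii) implies (i).** By (R2) and (iii), every stationary policy has the same worst case from each $\delta_s$ over $\mathcal P$ as over $\mathcal R$. Now apply (R1).

Finally, suppose that $\mathcal P$ is convex with a common graph. All kernels in $\mathcal R$ have this graph. Condition (iii) says that the projection of $\mathcal P$ on the states reachable from $s$ contains all extreme points of the corresponding product, and so equals that product. Every policy in $\Pi_{\mathsf H}$ then has the same worst case from $s$ over $\mathcal P$ as over $\mathcal R$, and (R1) gives optimality. □

## B Proof of Theorem 3.7

We treat both parts by contradiction, starting from $T=\mathcal S\times\mathcal A$ in part (i). Suppose that the projection of $\mathcal P$ on $T$ is not a product across states. A separating hyperplane gives vectors $U_{sa}$ such that
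$$Y=\{(P_{sa}^\top U_{sa})_{(s,a)\in T}:P\in\mathcal P\}$$
differs from the product $\hat Y=\prod_sY_s$ of its state marginals. Delete pairs from $T$ for as long as this remains true. The final set $T$ involves at least two states. Call a state *full* if all its actions appear in $T$. Full states can occur only in part (i).

Call $n\in\mathbb R^T$ *coupled* if $\min_Yn^\top y>\min_{\hat Y}n^\top y$. Coupled vectors form a nonempty open set. By minimality of $T$, they have no zero coordinate.

**Step 1: choice of a boundary point.** We find a coupled $n$ with a unique minimizer $y^0$ on $Y$, and with one further property. For each full state $s$, there is a vector $m_s\ne0$ that is minimized over $Y_s$ at $y_s^0$ and satisfies $m_{sa}n_{sa}\ge0$ for all $a$.

If no state is full, any coupled point of differentiability of the concave function $n\mapsto\min_Yn^\top y$ will do.

Otherwise $Y$ is a polytope. Fix a full state $s_0$ and a vertex $z$ of $\hat Y$ outside $Y$. For each other state $s$ involved in $T$, choose $m_s\ne0$ whose unique minimizer on $Y_s$ is $z_s$. Let $Y'\subset Y_{s_0}$ be the fiber of $Y$ over $(z_s)_{s\ne s_0}$. By minimality of $T$, the sets $Y'$ and $Y_{s_0}$ have the same image when any one coordinate is deleted.

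Associate with each unit vector of $\mathbb R^{\mathcal A}$ the face of $Y_{s_0}$ on which it is minimized.

- The vectors whose face meets $Y'$ form a closed set. It contains the coordinate vectors.
- The vectors whose face lies in $Y'$ form an open subset of it, because $Y_{s_0}$ is a polytope. This subset is not the whole sphere, because $z_{s_0}\notin Y'$.

The sphere is connected, so some $m_{s_0}$ belongs to the first set and not to the second. The face $E$ of $\hat Y$ that minimizes $m=(m_s)_s$ then meets $Y$ without being contained in it.

Choose $n_0$ with a unique minimizer $y^0$ on $E\cap Y$ and with $\min_En_0^\top y<n_0^\top y^0$. Since $Y$ is a polytope, $n=n_0+Lm$ has all the required properties for large $L$.

Change the signs of some $U_{sa}$ so that $n>0$, and hence $m_s\ge0$ for full states. Put
$$\ell_{sa}(P)=P_{sa}^\top U_{sa}-y^0_{sa},\qquad K=\{x\in\mathbb R^T_{\ge0}:x^\top\ell(P)\ge0\text{ for all }P\in\mathcal P\}.$$
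The uncoupled elements of $K$ are those with $x^\top(y-y^0)\ge0$ on $\hat Y$. They form a closed convex cone that does not contain $n\in K$. Straszewicz's theorem, applied to $\{x\in K:\sum x_{sa}=1\}$, gives a coupled vector $k$ that spans an exposed ray of $K$. Thus $k>0$, and there is $e\in\mathbb R^T$ such that $e^\top x\ge0$ on $K$, with equality exactly on this ray.

**Step 2: choice of rewards.** Put $\mathcal P_{-1}=\mathcal P$ and $\mathcal P_0=\{P\in\mathcal P:\ell(P)=0\}$. Enumerate the entries of a kernel, and let $\mathcal P_l$ be the set of minimizers of the $l$-th entry over $\mathcal P_{l-1}$. The last of these sets is a singleton $\{P^0\}$.

Let $\pi^*\in\Pi_{\mathsf S}$ play uniformly among the actions of $T$ in the states involved in $T$, and one fixed action in each other state. Let $x^*$ and $d^*$ be its discounted state-action and state frequencies under $P^0$, starting from the uniform distribution $\bar\mu$. Put $\mu=(1-\gamma)d^*$, and $w_{sa}=k_{sa}/x^*_{sa}$ on $T$. Let $r$ have expected reward $w_{sa}\ell_{sa}(P)$ on $T$ and zero elsewhere.

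Call a policy *safe* if $V_r^{\pi,P}\ge0$ in all states, for all $P\in\mathcal P$. Let $\Sigma$ be the larger set of policies with $\mu^\top V_r^{\pi,P}\ge0$ for all $P\in\mathcal P$.

A safe stationary policy $\pi^0$ exists. In a full state it plays proportionally to $m_{sa}/w_{sa}$, and in any other state it plays an action outside $T$.

Let $\xi_{sa}=n_{sa}/w_{sa}$ on $T$ and $\xi_{sa}=1$ elsewhere. For small $\eta_0>0$, let $\sigma_0$ be the policy whose first state-action pair, starting from $\mu$, has law
$$\eta_0\xi_{sa}+\Big(\mu(s)-\eta_0\sum_{a'}\xi_{sa'}\Big)\pi^0(s,a),$$
and which follows $\pi^0$ afterwards. Its return is at least $\eta_0n^\top\ell(P)$. So $\sigma_0\in\Sigma$, its return is positive off $\mathcal P_0$, and it uses every pair at time zero.

**Step 3: safe policies do as well as $\Sigma$.** We claim that for every $l\ge0$ and every reward $c$, some safe policy $\pi$ satisfies
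$$\min_{P\in\mathcal P_l}\mu^\top V_c^{\pi,P}\ge\min_{P\in\mathcal P_l}\mu^\top V_c^{\sigma,P}\qquad\text{for all }\sigma\in\Sigma. \tag{6}$$

We argue by induction on $l$.

- If $l=0$, put $b=r$, and let $\pi_L$ be uniformly optimal for $c+Lb$.
- If $l\ge1$ and the $l$-th entry is $P_{sas'}$, let $b$ have expected reward $P_{sas'}-\min_{P'\in\mathcal P_{l-1}}P'_{sas'}$ at $(s,a)$ and zero elsewhere. Let $\pi_L$ be given by the induction hypothesis for $c+Lb$.

In both cases, all value functions for $b$ vanish on $\mathcal P_l$. Given $\sigma\in\Sigma$, let $\sigma'\in\Sigma$ follow $\sigma_0$ with probability $\eta>0$ and $\sigma$ otherwise. Then $\mu^\top V_b^{\sigma',P}>0$ on $\mathcal P_{l-1}\setminus\mathcal P_l$. By (3),
$$\min_{\mathcal P_l}\mu^\top V_c^{\pi_L,P}\ \ge\ \min_{\mathcal P_{l-1}}\mu^\top V_{c+Lb}^{\pi_L,P}\ \ge\ \min_{\mathcal P_{l-1}}\mu^\top V_{c+Lb}^{\sigma',P}\ \xrightarrow[L\to\infty]{}\ \min_{\mathcal P_l}\mu^\top V_c^{\sigma',P}.$$
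Let $\pi$ be a limit point of $(\pi_L)$. Letting $\eta\to0$ gives (6).

For $l\ge1$, the policy $\pi$ is safe as a limit of safe policies. For $l=0$, comparing $\pi_L$ with $\pi^0$ from each $\delta_s$ gives $V_r^{\pi_L,P}\ge-2\|c\|_\infty/(L(1-\gamma))$ for all $P\in\mathcal P$. So $\pi$ is safe in this case too.

**Step 4: the contradiction.** Let $c(s,a)$ equal $-e_{sa}w_{sa}$ on $T$, $-1$ when $\pi^*(s,a)=0$, and $0$ otherwise. Take the safe policy $\pi$ given by (6) for $\{P^0\}$. Let $x^s$ be its discounted state-action frequencies under $P^0$ starting from $s$, and put $h(s)=c^\top x^s$.

Apply safety to the kernel $P^0+t(P-P^0)\in\mathcal P$, divide by $t$, and let $t\downarrow0$. This shows that the coordinatewise product $wx^s$ on $T$ belongs to $K$. Hence $h\le0$.

Let $\sigma$ play $\pi^*$ once and then start $\pi$ afresh. Its first expected reward from $\mu$ is $(1-\gamma)k^\top\ell(P)\ge0$, and $\pi$ is safe, so $\sigma\in\Sigma$. Dividing (6) by $1-\gamma$ gives
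$$(d^*)^\top h\ \ge\ c^\top x^*+\gamma(d^*)^\top(P^0)^{\pi^*}h.$$
Now $c^\top x^*=-e^\top k=0$ and $(d^*)^\top(I-\gamma(P^0)^{\pi^*})=\bar\mu^\top$. Hence $\bar\mu^\top h\ge0$, and so $h=0$.

It follows that each $x^s$ uses only actions of $\pi^*$ and is proportional to $x^*$ on $T$. In every state, $x^s$ therefore has the action proportions of $\pi^*$. The flow equations identify its state frequencies with the row $G(s,\cdot)$ of $G=(I-\gamma(P^0)^{\pi^*})^{-1}$.

All these rows are proportional to $d^*$ on the states involved in $T$. For two such states $i\ne j$, this gives
$$G(i,i)G(j,j)=G(i,j)G(j,i).$$
This is impossible, because $G(i,j)\le\gamma G(j,j)$, $G(j,i)\le\gamma G(i,i)$, and the diagonal entries are at least one. □

## C Proof of Theorem 4.1

The essential infimum and supremum have the stated properties by the sufficiency part of [2, Theorem 4.9]. For the expectation, compactness gives a maximizer of $\mathbb E[V^{\pi,\tilde P}(s)]$ for each $s$. Following the maximizer attached to the initial state is uniformly optimal, by linearity.

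We now prove necessity. Each hypothesis of the theorem implies that every sa-product instance has a uniformly optimal policy in $\Pi_{\mathsf H}$. Steps 1 and 2 use only this.

In Steps 1–3, an action *pays* $\tilde X\in L_c^\infty$ if it leads to one of two absorbing zero-reward states $\mathsf{Win},\mathsf{Lose}$ and has expected reward $\tilde X$. To arrange this, take $C>\|\tilde X\|_\infty$, give rewards $C$ and $-C$ to the two transitions, and move to $\mathsf{Win}$ with probability $(1+\tilde X/C)/2$.

**Lemma C.1.** *Let $\tilde Y,\tilde Z_1,\tilde Z_2\in L_c^\infty$ be independent, and suppose that $\rho(t\tilde Y+\tilde Z_l)\to\rho(\tilde Z_l)$ as $t\downarrow0$, for $l=1,2$. Then there are no $t_1,t_2>0$ with $\rho(t_1\tilde Y+\tilde Z_1)>\rho(\tilde Z_1)$ and $\rho(t_2\tilde Y+\tilde Z_2)<\rho(\tilde Z_2)$.*

*Proof.* Suppose there are, and put $\tau=\max(t_1,t_2)$. In a state $u$, let $a_1$ pay $2\tau\tilde Y$ and $a_2$ pay zero. In a state $z_l$, let $a_1$ pay $2\tilde Z_l$ and $a_2$ pay a constant below $\operatorname{ess\,inf}2\tilde Z_l$. This instance is sa-product.

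By monotonicity, some uniformly optimal policy plays $a_1$ in $z_1$ and $z_2$. Let $\alpha$ be its probability of playing $a_1$ in $u$. Put initial mass $1/2$ on $z_l$, mass $t/(2\tau)$ on $u$, and the rest on $\mathsf{Lose}$. Optimality gives
$$\rho(t\alpha\tilde Y+\tilde Z_l)\ge\rho(t\alpha'\tilde Y+\tilde Z_l)\qquad\text{for all }t\in[0,\tau],\ \alpha'\in[0,1].$$
If $\alpha=1$, taking $l=2$, $t=t_2$ and $\alpha'=0$ gives a contradiction. If $\alpha<1$, iterating with $l=1$ and $\alpha'=1$ gives
$$\rho(t_1\tilde Y+\tilde Z_1)\le\rho(t_1\alpha^N\tilde Y+\tilde Z_1)\to\rho(\tilde Z_1),$$
which is again a contradiction. □

**Step 1: homogeneity and additivity.** Suppose that $\rho(t\tilde X+b)\ne t\rho(\tilde X)+b$ for some $t>0$ and $b\in\mathbb R$. Choose $c$ strictly between $\rho(\tilde X)$ and $(\rho(t\tilde X+b)-b)/t$, and put $\tilde Y=\tilde X-c$. Then
$$\rho(\tilde Y+c)-c\qquad\text{and}\qquad\rho(t\tilde Y+tc+b)-(tc+b)$$
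have opposite signs. This contradicts Lemma C.1 with the constant backgrounds $c$ and $tc+b$, for which the limit hypothesis follows from monotonicity and normalization.

So $\rho$ is positively homogeneous and translation-invariant. Being monotone, it is non-expansive, and the limit hypothesis of Lemma C.1 now holds for all backgrounds.

Suppose next that $\rho(\tilde X+\tilde Z)\ne\rho(\tilde X)+\rho(\tilde Z)$ for independent $\tilde X,\tilde Z$. Choose $c$ strictly between $\rho(\tilde X)$ and $\rho(\tilde X+\tilde Z)-\rho(\tilde Z)$. Lemma C.1 with $\tilde Y=\tilde X-c$ and backgrounds $0$ and $\tilde Z$ gives a contradiction. Thus $\rho$ is additive over independent sums.

**Step 2: representation.** This step follows the proof of [1, Theorem 4.4]. For any bounded $\tilde X$, put $\Phi(\tilde X)=\rho(\tilde X+\tilde U)-\rho(\tilde U)$, where $\tilde U\in L_c^\infty$ is independent of $\tilde X$ and $\tilde X+\tilde U\in L_c^\infty$. A uniform variable on a long enough interval qualifies. Computing $\rho(\tilde X+\tilde U+\tilde U')$ in two ways shows that $\Phi$ does not depend on the choice of $\tilde U$. It extends $\rho$, and it inherits law-invariance, monotonicity, homogeneity and additivity.

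Theorem 1 of [8] states that every law-invariant, normalized, monotone functional on bounded random variables that is additive over independent sums equals $\int K_a\,\zeta(da)$ for a unique Borel probability measure $\zeta$ on $[-\infty,\infty]$. Here $K_a(\tilde X)=a^{-1}\log\mathbb E[e^{a\tilde X}]$, with $K_{-\infty}=\operatorname{ess\,inf}$, $K_0=\mathbb E$ and $K_\infty=\operatorname{ess\,sup}$.

Since $K_a(2\tilde X)=2K_{2a}(\tilde X)$, homogeneity and uniqueness make $\zeta$ invariant under $a\mapsto2a$. It is therefore carried by $\{-\infty,0,\infty\}$, and
$$\rho=p\operatorname{ess\,inf}+q\,\mathbb E+w\operatorname{ess\,sup},\qquad p,q,w\ge0,\quad p+q+w=1.$$

**Step 3: no proper mixtures.** Let $\tilde X$ have support $[-1,1]$ and mean $m$. Let $\tilde B$ be independent of it, with support $[0,1]$ and mean $\beta$. Any $m\in(-1,1)$ and $\beta\in(0,1)$ can be realized. Let $|c|<1$ and $D\in\{3,-3\}$.

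In a state $u$, action $a_1$ pays $\tilde X+c$. Action $a_2$ pays $-(\tilde X+c)$ in *instance I*, which is s-product, and zero in *instance II*, which is sa-product.

In a state $s$, action $a_1$ moves to $u$ with probability $\tilde B$ and reward zero. Otherwise it moves to $\mathsf{Lose}$ with reward $\gamma D$. Action $a_2$ pays $-4$ and can be discarded by monotonicity.

A policy collects $\theta(\tilde X+c)$ at $u$ when it starts there, and $\theta'(\tilde X+c)$ when it arrives from $s$. Here $\theta,\theta'\in[-1,1]$ in instance I, and $\theta,\theta'\in[0,1]$ in instance II. A stationary policy has $\theta=\theta'$. With $\lambda=\mu(u)$ and $\lambda'=\gamma\mu(s)$, the return is
$$(\lambda\theta+\lambda'\theta'\tilde B)(\tilde X+c)+\lambda'(1-\tilde B)D.$$
It is nonincreasing in $\tilde B$ if $D=3$, and nondecreasing if $D=-3$. Up to a term that does not depend on the policy, its risk is therefore
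$$\begin{cases}-p|\lambda\theta+\lambda'\theta'|+w\lambda|\theta|+\lambda\theta(c+qm)+\lambda'\theta'A_+,&D=3,\\ \phantom{-}w|\lambda\theta+\lambda'\theta'|-p\lambda|\theta|+\lambda\theta(c+qm)+\lambda'\theta'A_-,&D=-3,\end{cases}$$
where $A_+=pc+q\beta(m+c)$ and $A_-=wc+q\beta(m+c)$.

*The case $0<p<1$.* Take $D=3$, $m=0$, $c\in(p,1)$, and $\beta$ so small that $0<A_+<p$. In both instances, optimality for $\delta_u$ forces $\theta=1$, and optimality for $\delta_s$ forces $\theta'=0$. So instance II has no uniformly optimal stationary policy. In instance I with $\lambda=\lambda'>0$, the pair $(1,-1)$ beats $(1,0)$ by $\lambda(p-A_+)$. So instance I has no uniformly optimal policy.

*The case $p=0$ and $q,w>0$.* Take $D=-3$.

- In instance I, take $0<c<\min(w,q/2)$, $m=-2c/q$, and $\beta$ so small that $A_->0$. The two Dirac masses force $(\theta,\theta')=(-1,1)$. When $\lambda=\lambda'>0$, the pair $(1,1)$ beats it by $2\lambda(w-c)$. So there is no uniformly optimal policy.
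- In instance II, take $m=0$, $c\in(-1,-w)$, and $\beta$ so small that $w+A_->0$. The two Dirac masses force $(\theta,\theta')=(0,1)$. So there is no uniformly optimal stationary policy.

Instance I covers the hypotheses on s-product instances, and instance II covers the hypothesis on sa-product instances. In all cases, $\rho\in\{\operatorname{ess\,inf},\mathbb E,\operatorname{ess\,sup}\}$. This proves (i).

**Step 4: the expectation requires memory.** We use a two-round version of the explore-then-exploit instance of [2]. Let $\tilde X$ be uniform on $[-1,1]$. From $\mathsf{Start}$, action $a_1$ leads to $\mathsf{Win}$ with probability $(1+\tilde X)/2$ and reward $1$, and otherwise to $\mathsf{Lose}$ with reward $-1$. Action $a_2$ leads to $\mathsf{Lose}$ with reward zero. Both $\mathsf{Win}$ and $\mathsf{Lose}$ now return to $\mathsf{Start}$ with reward zero. This instance is sa-product.

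Every stationary policy has mean return zero. Consider the policy that plays $a_1$ at time $0$, plays it again at time $2$ only after a win, and otherwise plays $a_2$. Its mean return from $\mathsf{Start}$ is
$$\mathbb E\Big[\tilde X+\gamma^2\,\frac{1+\tilde X}2\,\tilde X\Big]=\frac{\gamma^2}6>0.$$
This excludes $\rho=\mathbb E$ and proves (ii). □
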